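# On the Neutrality of Group-Blind Assistance

Claude

*Autonomous unpublished manuscript*

## Abstract

Gillis, McLaughlin, and Spiess show that a group-blind prediction can preserve the disparity of a biased decision-maker. We ask whether a blind algorithm can at least avoid creating disparity in an unbiased one, whose prior treats two groups symmetrically. If the groups are unequally represented in the training data, it cannot do so and remain useful. Any algorithm that never sees group labels and leaves all unbiased decision-makers at parity carries no information about the mean outcome when the two groups share it. We then determine what parity costs. With labels or a proxy in training, we find the smallest excess risk compatible with exact parity at every sample size. Without them, we find the asymptotic frontier and its constant: with $n$ Normal observations and excess risk $n^{-1/3}\ll R\ll1$, the smallest worst-case disparity is proportional to $1/(R\sqrt n)$. If the shape of the error distribution is unknown, disparity and excess risk cannot both vanish, however large the sample.

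## 1 Introduction

When an organization deletes a protected characteristic from its data, it usually hopes that people who differ only in that characteristic will be treated alike. In this article, we examine that hope in a case that seems favorable to it. The algorithm never sees anyone's group, and the human it assists has no prior view about which group is better. Acting alone, each would treat the groups identically. We show that together they generally do not, and we determine how far the design of the algorithm can help.

Our starting point is the model of Gillis, McLaughlin, and Spiess (2021), henceforth GMS. There, a Bayesian decision-maker observes a person's group and a machine prediction, and then predicts that person's outcome. GMS consider a decision-maker who overestimates the gap between groups. A pooled average leaves her error in place, while group-specific averages correct it.

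An unbiased decision-maker faces a different problem. If the training sample has a majority, then the pooled average is mostly news about the majority. She favors the majority after a high prediction and the minority after a low one. Related inferences are known in psychology as pseudocontingencies (Fiedler, Freytag, and Meiser, 2009). One might expect that a different statistic, some added noise, or a richer report would remove the effect. We call an algorithm *neutral* if it does so for every unbiased decision-maker, and we allow arbitrary randomized algorithms with arbitrary messages.

Our first result rules out useful algorithms that are both blind and neutral. It also gives the exact price of neutrality when the algorithm is trained with some information about groups. That price depends on the information only through the share of variance in group membership that it explains.

Our second result concerns approximate neutrality. With Normal errors, a blind algorithm can learn about the gap from the variance and skewness of the pooled outcomes, and then offset it. We derive the best asymptotic trade-off between disparity and risk, including its constant, and construct an algorithm that attains it. Our third result shows that this remedy requires knowledge of the error distribution. Without that knowledge, the trade-off does not disappear as the sample grows.

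The closest earlier work is GMS and the impossibility theorem of Morgan and Pass (2019). The former assumes a disparate prior, and the latter requires unequal base rates. Neither feature is present here. We discuss these and other connections at the end of the article.

Section 2 sets up the model, and Section 3 gives an example. Section 4 states the main results. Sections 5 and 6 discuss implications and extensions, Section 7 reviews the literature, and Section 8 concludes. All proofs are in the appendix.

## 2 Setup

We use the model of GMS at a fixed value of the non-protected features. An instance in group $g\in\{0,1\}$ has outcome $Y\sim\mathcal N(\mu(g),\sigma^2)$, with $\sigma$ known. The training sample consists of $n$ independent outcomes, of which $n(g)\ge1$ come from group $g$. The counts are known to everyone. We write

$$
w=\frac{n(1)}n,\qquad \varepsilon=2w-1,\qquad v=w(1-w),
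$$

so that $\varepsilon$ measures the imbalance of the sample. We describe the means by their level and gap,

$$
c=\frac{\mu(1)+\mu(0)}2,\qquad \Delta_\mu=\mu(1)-\mu(0).
$$

The pooled mean is $\bar\mu=w\mu(1)+(1-w)\mu(0)=c+\varepsilon\Delta_\mu/2$.

An *algorithm* $f$ maps the training data, possibly at random, to a message $T$ in any measurable space. The message does not depend on the group of the instance being evaluated. We write $P_{c,\Delta}$ for its distribution at level $c$ and gap $\Delta$. The algorithm is *blind* if it sees only the unordered list of outcomes. It may still use $n$, $w$, and $\sigma$.

More generally, the algorithm may see a *proxy* that sorts the training records into strata of known composition and does not affect outcomes given the group. It then sees the unordered outcomes in each stratum. Let $w_i$ be the share of group 1 in the stratum of record $i$. The share of variance in group membership explained by the proxy is

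$$
\rho^2=\frac1{nv}\sum_{i=1}^n(w_i-w)^2 .
$$

Blind algorithms have $\rho=0$, and algorithms trained with all group labels have $\rho=1$.

The decision-maker knows the algorithm and holds a prior $\pi$ over the means. She sees $T$ and the group of the instance, and minimizes squared-error loss. Her decision and its disparity are

$$
\hat d(g)=\mathrm E_\pi[\mu(g)\mid T],\qquad \Delta_{\hat d}=\hat d(1)-\hat d(0).
$$

**Assumption 1 (Unbiased beliefs).** The prior has finite second moments and is unchanged when $\mu(1)$ and $\mu(0)$ are exchanged.

Without assistance, such a decision-maker has zero disparity. The designer does not know her prior, so we evaluate an algorithm by its worst-case *induced disparity* and *excess risk* over unbiased priors:

$$
D(f)=\sup_\pi \mathrm E_\pi|\Delta_{\hat d}|,\qquad
R(f)=\sup_\pi \mathrm E_\pi\Big[(\hat d(G)-\mu(G))^2-\frac{\Delta_\mu^2}4\Big].
$$

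Here $G$ is the group of an independent new instance. Our results hold for any value of $p=\mathrm P(G=1)$.

The benchmark $\Delta_\mu^2/4$ is the error of an unbiased decision-maker who is told the two means but not which group has which. She decides $c$ for both groups. Thus $R$ does not charge the algorithm for the unavoidable cost of equal treatment. An algorithm is *neutral* if $D(f)=0$.

## 3 Illustration in a simple example

Consider the example of GMS with the prior bias removed and the sample unbalanced. We assume that

- the decision-maker believes that $\mu(1)$ and $\mu(0)$ are independent $\mathcal N(\beta,\tau^2)$ draws;
- in truth, both groups have the same mean $c$.

Table 1 compares the pooled average $\hat f_-=\bar Y$ and the group-specific averages $\hat f_+(g)=\bar Y_g$ of GMS with the balanced average $(\bar Y_1+\bar Y_0)/2$.

| Assistance | Expected disparity, divided by $c-\beta$ | Limit as $n\to\infty$ |
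|---|---|---|
| None | $0$ | $0$ |
| Pooled average | $\dfrac{2\varepsilon\tau^2}{(1+\varepsilon^2)\tau^2+2\sigma^2/n}$ | $\dfrac{2\varepsilon}{1+\varepsilon^2}$ |
| Group-specific averages | $\dfrac{n(1)\tau^2}{n(1)\tau^2+\sigma^2}-\dfrac{n(0)\tau^2}{n(0)\tau^2+\sigma^2}$ | $0$ |
| Balanced average | $0$ | $0$ |

*Table 1: Disparities of an unbiased decision-maker when the groups are equal.*

**Remark 1 (Disparity creation in the example).** *If $w\ne1/2$ and $c\ne\beta$, the pooled average creates a disparity that persists in large samples. The balanced average creates none at any sample size.*

The effect can be large. With an 80% majority, an outcome level one unit above her expectation produces a limiting disparity of 0.88 units between identical groups. The balanced average avoids this, but it is computed from group labels. We next ask whether a blind algorithm can replace it.

## 4 Main results

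We begin by expressing induced disparity as a property of the message. Write $\mathrm{TV}$ for total variation distance.

**Remark 2 (Disparity as leakage).** *For every algorithm,*

$$
D(f)=\sup_{c,\Delta}\,|\Delta|\;\mathrm{TV}(P_{c,\Delta},P_{c,-\Delta}).
$$

An algorithm is therefore neutral exactly when exchanging the two means leaves the distribution of its message unchanged. Our first theorem determines how accurate such an algorithm can be.

**Theorem 1 (Price of neutrality).** *Assume that $w\neq1/2$.*

1. *Impossibility regime. If $\rho=0$ and $f$ is neutral, then $P_{c,0}$ does not depend on $c$. In particular, $R(f)=\infty$.*

2. *Proxy regime. If $\rho>0$, then*

$$
\min_{f\text{ neutral}}R(f)=\frac{\sigma^2}n\left(1+\frac{(2w-1)^2}{4w(1-w)\rho^2}\right).\tag{1}
$$

*The minimum is attained by regressing $Y_i$ on $w_i$ and reporting the fitted value at $1/2$:*

$$
T=\bar Y-\frac\varepsilon2\,\frac{\sum_i(w_i-w)Y_i}{\sum_i(w_i-w)^2}.\tag{2}
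$$

*Both statements remain true if zero disparity is required only under the Normal priors of Section 3, for all $\beta$ and $\tau$.*

To see why the first part holds, start from equal means and open a small gap while holding the level fixed. To first order, the blind data change exactly as they would if the level rose by $\varepsilon/2$ times that gap. A neutral algorithm cannot respond to the first change, so it cannot respond to the second.

Beyond first order, a gap adds variance and skewness to the pooled outcomes. This leaves room for approximate neutrality. Let

$$
D_n^*(R)=\inf\{D(f): f\text{ is blind and }R(f)\le R\}.
$$

With $\varphi$ the standard Normal density and $N\sim\mathcal N(0,1)$, define

$$
K=\sup_{b>0}\;b\,\mathrm E\left[\left(\int_0^N\frac{\varphi(y)}{\varphi(y)+b}\,dy\right)^2\right].
$$

The integral is at most $\min\{|N|,1/(2b)\}$ in absolute value, so $0<K\le1/2$. Numerical integration gives $K\approx0.065$. The proofs do not use this value.

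**Theorem 2 (Frontier for blind algorithms).** *Fix $w\ne1/2$ and $\sigma$, and let $n\to\infty$ along any sequence on which $nw$ is an integer. If $R_n\to0$ and $n^{1/3}R_n\to\infty$, then*

$$
D_n^*(R_n)=(1+o(1))\,K\sqrt{\frac32}\;\frac{|2w-1|}{w(1-w)}\;\frac{\sigma^3}{R_n\sqrt n}.
$$

Along the frontier, halving the excess risk doubles the disparity. Adding independent noise to $\bar Y$ does not reach the frontier, since by Remark 2 it leaves $D$ infinite.

The optimal algorithm instead estimates $\Delta_\mu^2$ and $\Delta_\mu^3$ from the second and third sample moments. When the gap is large, their ratio estimates it, and the algorithm subtracts its contribution from $\bar Y$. When the gap is small, the algorithm hides it in noise. The constant comes from gaps of order $(nR_n)^{-1/4}$, which are too small to estimate accurately and too large to hide cheaply.

The theorem also constrains algorithms that are more accurate than its range covers.

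**Corollary 1 (Slow approach to parity).** *Fix $w\ne1/2$. Blind algorithms with $R(f_n)=O(n^{-1/3})$ satisfy $\liminf_n n^{1/6}D(f_n)>0$. Some blind algorithms achieve both $R(f_n)=O(n^{-1/3})$ and $D(f_n)=O(n^{-1/6})$.*

These algorithms read skewness as evidence of a gap, which is justified only if the skewness of the errors is known. We now drop Normality and keep the other assumptions. The errors are independent draws from a distribution $F$ with mean zero and variance $\sigma^2$, common to both groups. A prior over $(\mu,F)$ is unbiased if it is unchanged by exchanging the means while holding $F$ fixed. Let $\tilde D$ and $\tilde R$ be the suprema in Section 2, taken over finitely supported unbiased priors of this kind.

**Theorem 3 (Persistent trade-off).** *At every sample size, every blind algorithm satisfies*

$$
\tilde R(f)+\frac\sigma2\,\tilde D(f)\;\ge\;\frac{(2w-1)^2\sigma^2}{24}.
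$$

*By contrast, if $\rho>0$, then algorithm (2) has $\tilde D=0$, and its $\tilde R$ is at most the value in (1).*

Thus any proxy of fixed positive quality allows exact parity with excess risk of order $1/n$. With no proxy, the two criteria cannot both converge to zero.

## 5 Implications

### 5.1 Collecting protected characteristics

GMS give a reason to use protected characteristics when the aim is to teach a decision-maker the true gap. Our results give a reason to use them when the aim is to withhold which group is ahead. An algorithm needs information about the gap in order to keep the gap out of its message.

Theorem 1 says how much information is needed. Suppose that groups are recorded for a subsample of $m$ records with the same composition as the full sample. Then $\rho^2=m/n$, and the smallest excess risk of a neutral algorithm is

$$
\frac{\sigma^2}n+\frac{(2w-1)^2}{4w(1-w)}\,\frac{\sigma^2}m .
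$$

Unlabeled records do not reduce the second term. However, a modest number of labels makes it small. With an 80% majority and $m=100$, it is below $0.006\sigma^2$.

### 5.2 Neutrality and correction

As in GMS, our measure counts every difference in treatment as a disparity, including one that reflects a true difference in means. Neutrality is the relevant goal for a designer who wants equal treatment. A designer who wants to correct mistaken beliefs about the gap has a different goal, since a neutral message never changes the odds between a pair of means and its mirror image.

## 6 Extensions

### 6.1 Binary outcomes

The conclusion that $P_{c,0}$ does not depend on $c$ extends beyond Normal outcomes. Suppose that the expectation of every bounded statistic is continuously differentiable in the $n$ individual means, which range over an open interval. This holds for binary outcomes.

For a blind statistic, all $n$ partial derivatives at $(c,\dots,c)$ share one value $k(c)$. The derivative in the gap is then $n\varepsilon k(c)/2$, and the derivative in the level is $nk(c)$. Neutrality forces the first to vanish. If $\varepsilon\ne0$, so does the second.

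### 6.2 Additional features

Our lower bounds continue to hold when the algorithm also sees data at other feature values whose means are unrestricted. An unbiased prior can fix all of those means at zero. The additional data then act only as a source of randomization.

### 6.3 Remaining questions

We have not determined the frontier for excess risk below order $n^{-1/3}$ or of constant order. Our criteria are also worst cases over priors, and a designer who knows the prior may do better.

## 7 Related literature

We build most directly on GMS, whose theorems compare two sample averages. Their assumption of $\delta$-disparate beliefs requires the believed gap to stay positive whatever the pooled mean, and so excludes the decision-makers studied here. Relative to their work, we optimize over all algorithms and obtain matching bounds. Evaluating a report across an audience of Bayesian readers follows Andrews and Shapiro (2021).

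Morgan and Pass (2019) characterize when a classifier and a rational user of it can both be fair. Equal base rates are a possibility case in their theorem, because a constant classifier is then fair. Unbiased priors have equal base rates ex ante. We show that in this case an obstacle remains once the message must be informative and is learned without group labels.

Pope and Sydnor (2011) and Žliobaitė and Custers (2016) argue for using protected characteristics in training and omitting them at deployment. Their concern is that other features act as proxies. In our model, the message is the same for both groups, and the disparity arises in the human's inference.

The mechanism in our example is not new. Fiedler, Freytag, and Meiser (2009) review how people infer associations from skewed marginal frequencies, and Bott, Kellen, and Klauer (2021) give a Bayesian account. Costello and Watts (2019) analyze the unequal shrinkage seen in the third row of Table 1. That literature explains the inference, while we ask whether any report can prevent it.

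By Remark 2, neutrality is a privacy requirement over a class of priors, in the spirit of Kifer and Machanavajjhala (2014). Strack and Yang (2024) characterize privacy-preserving signals for a given prior. Ioannidis et al. (2014) show that a midpoint protocol optimally hides a binary attribute known to its holder. Our algorithm must hide the sign of a gap that it can barely estimate.

Finally, the scale $n^{-1/6}$ is familiar from the estimation of two-component mixtures (Heinrich and Kahn, 2018; Wu and Yang, 2020), where balanced and unbalanced mixtures can behave differently (Manole and Ho, 2020). Those results concern estimation error alone and do not give the frontier in Theorem 2. Our proofs use the comparison of shuffled and independent samples due to Han and Niles-Weed (2024), and a constrained version of the van Trees argument (see Gill and Levit, 1995).

## 8 Conclusion

A blind algorithm and an unbiased human need not produce equal treatment. When the training data have a majority, information about the level of outcomes carries information about the gap, and an algorithm without group labels cannot fully separate the two. Some information about groups at the training stage makes exact separation possible at an explicit cost.

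# Appendix

## A Solution for the example

Under the prior, $\mathrm{Cov}(\Delta_\mu,\bar Y)=\varepsilon\tau^2$ and $\mathrm{Var}(\bar Y)=(1+\varepsilon^2)\tau^2/2+\sigma^2/n$. The disparity under the pooled average is their ratio times $\bar Y-\beta$. With group-specific averages,

$$
\hat d(g)=\beta+\frac{n(g)\tau^2}{n(g)\tau^2+\sigma^2}(\bar Y_g-\beta).
$$

The balanced average is jointly Normal with $\Delta_\mu$ and uncorrelated with it, so it leaves the expected gap at zero. At the true means, each average has expectation $c$. This gives Table 1 and Remark 1.

## B Proofs of main results

Write $\bar d=\mathrm E_\pi[c\mid T]$. Then

$$
\hat d(g)-\mu(g)=(\bar d-c)+(g-\tfrac12)(\Delta_{\hat d}-\Delta_\mu).\tag{3}
$$

If the message is a real number, the decision-maker could adopt it as her decision. Her optimal decision does at least as well under her prior, so

$$
R(f)\le\sup_\mu\big\{\mathrm E_\mu(T-c)^2+|\Delta_\mu|\,|\mathrm E_\mu(T-c)|\big\}.\tag{4}
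$$

Let $G_i$ be the group of record $i$, and let $a_i=G_i-w$. The mean of $Y_i$ is $\bar\mu+\Delta_\mu a_i$. We write $a$ for a uniform draw from $a_1,\dots,a_n$, so that

$$
\mathrm Ea=0,\qquad \mathrm Ea^2=v,\qquad \mathrm Ea^3=-v\varepsilon .
$$

### B.1 Proof of Remark 2

Since $\Delta_{\hat d}=\mathrm E_\pi[\Delta_\mu\mid T]$ and $\pi$ is unbiased,

$$
\mathrm E_\pi|\Delta_{\hat d}|=\sup_{|\psi|\le1}\mathrm E_\pi[\Delta_\mu\psi(T)]
=\sup_{|\psi|\le1}\tfrac12\mathrm E_\pi\big[\Delta_\mu(P_{c,\Delta_\mu}\psi-P_{c,-\Delta_\mu}\psi)\big].
$$

This is at most the claimed supremum. Under the uniform prior on the two points $(c,\pm\Delta)$, it equals $|\Delta|\,\mathrm{TV}(P_{c,\Delta},P_{c,-\Delta})$. The argument does not use Normality, and it applies equally when the state includes $F$. ∎

### B.2 Proof of Theorem 1

Suppose that $\Delta_{\hat d}=0$ almost surely under every prior of Section 3. Let $\psi$ be a bounded function of the message, and let $J(c,\Delta)=P_{c,\Delta}\psi$. Since the outcomes are Normal, $J$ is smooth with bounded derivatives.

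Under those priors, $c\sim\mathcal N(\beta,\tau^2/2)$ and $\Delta_\mu\sim\mathcal N(0,2\tau^2)$ are independent. Gaussian integration by parts gives

$$
0=\mathrm E_\pi[\Delta_{\hat d}\,\psi(T)]=\mathrm E_\pi[\Delta_\mu J(c,\Delta_\mu)]=2\tau^2\,\mathrm E_\pi[\partial_\Delta J(c,\Delta_\mu)].
$$

Dividing by $2\tau^2$ and letting $\tau\to0$, we obtain $\partial_\Delta J(\beta,0)=0$ for every $\beta$.

Differentiating the likelihood gives

$$
\partial_\Delta J(c,0)=\sigma^{-2}\sum_i(G_i-\tfrac12)\,\mathrm E_{c,0}[\psi(T)(Y_i-c)].
$$

At zero gap the outcomes are identically distributed, and the algorithm is symmetric within strata. The expectation in this sum is therefore constant within strata, and we may replace $G_i$ by $w_i$. With $u_i=w_i-1/2$ and $S=\sigma^{-2}\sum_iu_i(Y_i-c)$, we have

$$
\mathrm E_{c,0}[\psi(T)S]=0\quad\text{for all }c.\tag{5}
$$

*Impossibility regime.* If $\rho=0$, then $u_i=\varepsilon/2$ for all $i$, and (5) reads $(\varepsilon/2)\,\partial_cJ(c,0)=0$. Hence $P_{c,0}$ does not depend on $c$. Under the unbiased prior with $\Delta_\mu=0$ and $c\sim\mathcal N(0,\tau^2)$, the excess risk is then $\tau^2$, which is unbounded.

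*Lower bound in the proxy regime.* Use the same prior, under which the excess risk is $\mathrm E(\bar d-c)^2$. Apply (5) to truncations of $\bar d$ and pass to the limit in $L^2$. Since $\mathrm E[cS]=0$, this gives $\mathrm E[(\bar d-c)S]=0$.

Next let $S'=\sigma^{-2}\sum_i(Y_i-c)-c/\tau^2$. It has conditional mean zero given the data and the message, and $\mathrm E[cS']=-1$. Therefore $\mathrm E[(\bar d-c)(S'-\lambda S)]=1$ for every $\lambda$. By Cauchy–Schwarz,

$$
\frac1{\mathrm E(\bar d-c)^2}\le\frac1{\tau^2}+\frac1{\sigma^2}\min_\lambda\sum_i(1-\lambda u_i)^2
=\frac1{\tau^2}+\frac n{\sigma^2}\,\frac{v\rho^2}{v\rho^2+\varepsilon^2/4}.
$$

Here we used $\sum u_i=n\varepsilon/2$ and $\sum u_i^2=n(v\rho^2+\varepsilon^2/4)$. Letting $\tau\to\infty$ gives the lower bound in (1).

*Attainment.* Algorithm (2) is a standard ecological regression. Because $\sum(w_i-w)G_i=\sum(w_i-w)^2$, its slope has mean $\Delta_\mu$. Thus $T-c$ is a fixed linear combination of the errors, with mean zero and variance

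$$
\frac{\sigma^2}n+\frac{\varepsilon^2\sigma^2}{4nv\rho^2}.
$$

Its distribution does not depend on the gap. Remark 2 gives neutrality, and (4) gives the risk bound. ∎

### B.3 Two lemmas on blind data

A blind algorithm has the same output distribution if its input is shuffled uniformly. Let $\mathbb S$ be the distribution of the shuffled sample. Let $\mathbb Q$ be the distribution of $n$ independent draws from $q=wq_1+(1-w)q_0$, where $q_g$ is the Normal density of group $g$.

Up to its constant, the first lemma is a special case of Han and Niles-Weed (2024, Theorem 1.2). We give a short version of their argument.

**Lemma 1.** *If $\Delta_\mu^2\le\sigma^2/3$, then $\mathrm{TV}(\mathbb S,\mathbb Q)\le\Delta_\mu^2/(2\sigma^2)$.*

*Proof.* Set $\sigma=1$ and $u=(q_1-q_0)/q$. Then $q_g=q\,(1+(g-w)u)$ and $\int uq=0$. By convexity, $1/q\le w/q_1+(1-w)/q_0$, so

$$
\kappa:=\int u^2q\le e^{\Delta_\mu^2}-1 .
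$$

Let $\alpha_k$ be the coefficient of $z^k$ in $\prod_i(1+a_iz)$, and note that $\alpha_1=0$. Averaging over permutations gives

$$
\frac{d\mathbb S}{d\mathbb Q}(y)=\sum_{L\subseteq\{1,\dots,n\}}\binom n{|L|}^{-1}\alpha_{|L|}\prod_{i\in L}u(y_i).
$$

The terms are orthogonal under $\mathbb Q$, so $\chi^2(\mathbb S\|\mathbb Q)=\sum_{k=2}^n\kappa^k\alpha_k^2/\binom nk$.

For complex $z$, the arithmetic–geometric mean inequality gives $\prod_i|1+a_iz|^2\le(1+v|z|^2)^n$. Cauchy's estimate on the circle $|z|^2=k/(nv)$ then yields

$$
\alpha_k^2\le e^k(nv/k)^k\le(ev)^k\binom nk .
$$

Put $\zeta=ev\kappa$. Our assumption gives $\zeta\le0.81\Delta_\mu^2\le0.27$. Hence

$$
\mathrm{TV}\le\tfrac12\sqrt{\chi^2}\le\frac{\zeta}{2\sqrt{1-\zeta}}\le\frac{\Delta_\mu^2}2 .\qquad∎
$$

For the rest of this subsection and the next two, rescale so that $\sigma=1$ and label the groups so that $\varepsilon>0$. Let $\Phi$ be the standard Normal distribution function. The Gaussian isoperimetric function $I=\varphi\circ\Phi^{-1}$ is continuous and concave on $[0,1]$. Put

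$$
s=\frac{\sqrt6}{v\varepsilon\sqrt n}.
$$

**Lemma 2.** *Let $\mathbb S_+$ and $\mathbb S_-$ have the same pooled mean and gaps $\Delta$ and $-\Delta$, where $\Delta>0$. Suppose that $\theta:=\Delta^3/s\to0$ and $\sqrt n\,\Delta\to\infty$. Then, uniformly over the pooled mean and over tests $0\le\psi\le1$,*

$$
\mathbb S_+\psi-\mathbb S_-\psi\le2\theta\,\big(I(\mathbb S_+\psi)+o(1)\big).
$$

*Proof.* Translate the pooled mean to zero. We have $\Delta\to0$ and $\Delta^2=o(\theta)$. By Lemma 1 and uniform continuity of $I$, it suffices to prove the claim for the corresponding product measures $\mathbb Q_\pm$.

Their one-dimensional densities satisfy

$$
\frac{q_\pm(y)}{\varphi(y)}=\mathrm E\,e^{\pm\Delta ay-\Delta^2a^2/2}
=1+\frac{v\Delta^2}2(y^2-1)\mp\frac{v\varepsilon\Delta^3}6(y^3-3y)+O(\Delta^4e^{2|y|}).
$$

For $\Delta\le1$, this ratio is at most $e^{|y|}$, and it is at least $1/2$ by Jensen's inequality. It follows that

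$$
\frac{q_-}{q_+}=1+\frac{2\theta}{\sqrt{6n}}\,\ell_n,\qquad \ell_n(y)\to y^3-3y,\qquad|\ell_n(y)|\le Ce^{2|y|}.
$$

Under $q_+$, the variable $\ell_n$ has mean zero, variance tending to 6, and bounded third absolute moment. By Lyapunov's theorem, $\Lambda=-\sum_i\ell_n(Y_i)/\sqrt{6n}$ converges in distribution to $N$. Its second moments are bounded, so we can couple it with $N$ such that $\mathrm E|\Lambda-N|\to0$.

Expand the product likelihood ratio as $d\mathbb Q_-/d\mathbb Q_+=1-2\theta\Lambda+\mathcal R$. By orthogonality,

$$
\mathrm E\mathcal R^2=(1+\omega_n)^n-1-n\omega_n=O(\theta^4),\qquad\text{where }\omega_n=\frac{4\theta^2\,\mathrm E\ell_n^2}{6n}.
$$

Hence $\mathbb Q_+\psi-\mathbb Q_-\psi=2\theta(\mathrm E[\psi N]+o(1))$, uniformly in $\psi$. Among variables in $[0,1]$ with a given mean, $\mathrm E[\psi N]$ is maximized by the indicator of an upper tail of $N$. That maximum is $I(\mathrm E\psi)$. ∎

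### B.4 Proof of Theorem 2: lower bound

Let $r=\sqrt{R_n}$, and define $t>0$ by $t^2=\varepsilon s/(2r)$. The theorem asserts that

$$
D_n^*(r^2)=(K+o(1))\,\varepsilon t^2/r .
$$

Our assumptions give $r\to0$, $t/r\to0$, and $n^{-1/2}\asymp s\asymp rt^2$. For a gap $\Delta\ge0$, write

$$
x=\frac{\Delta^2}{t^2},\qquad\eta=\frac{\varepsilon\Delta}{2r},\qquad\text{so that}\qquad\frac{\Delta^3}s=\eta x,\qquad\Delta\eta=\frac{\varepsilon t^2}{2r}\,x .\tag{6}
$$

Finally, let

$$
V(x,b)=\mathrm E\Big[\Big(\int_0^N\frac{\varphi(y)}{x\varphi(y)+b}\,dy\Big)^2\Big].
$$

Then $V(x,b)=x^{-2}V(1,b/x)$ and $K=\sup_{b>0} bV(1,b)$.

Suppose that, along a subsequence, blind algorithms satisfy $R(f)\le r^2$ and $D(f)\le K'\varepsilon t^2/r$ for some $K'>0$. We show that $K'\ge K$.

Fix $x>0$, and set $\Delta=t\sqrt x$ and $b=K'/x$. Then $\eta\to0$ and $\sqrt n\,\Delta\to\infty$, so Lemma 2 applies with $\theta=\eta x$. Consider the unbiased prior under which $c$ is uniform on $[-1,1]$ and, independently, the gap is $\pm\Delta$ with equal probabilities. Let $U=(\bar d-c)/r$.

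*Step 1: risk bounds the variance of $U$.* The last term in (3) is at most $\Delta$ in absolute value. Therefore

$$
r\,\|U\|_2\le(r^2+\Delta^2/4)^{1/2}+\Delta=(1+o(1))\,r .\tag{7}
$$

*Step 2: disparity bounds the concentration of $U$.* Fix a version of $\bar d$ as a function of the message. For every real $c$, let $F_\pm^c(u)=P_{c,\pm\Delta}(\bar d\le c+ru)$. Let $F_\pm$ be the average of $F_\pm^c$ over $c\in[-1,1]$. These are the distribution functions of $U$ given the sign of the gap. By Remark 2,

$$
\sup_u|F_+(u)-F_-(u)|\le D(f)/\Delta\le2\eta b .\tag{8}
$$

The states $(c,\Delta)$ and $(c+\varepsilon\Delta,-\Delta)$ have the same pooled mean. Applying Lemma 2 to the probability of the event $\{\bar d\le c+ru\}$ given the data, we obtain

$$
F_+^c(u)-F_-^{c+\varepsilon\Delta}(u-2\eta)\le2\eta x\,\big(I(F_+^c(u))+o(1)\big).
$$

Now average over $c$. Shifting the range of $c$ by $\varepsilon\Delta$ changes an average by at most $\varepsilon\Delta/2=\eta r=o(\eta)$. Concavity of $I$ and (8) give, uniformly in $u$,

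$$
\frac{F_+(u)-F_+(u-2\eta)}{2\eta}\le xI(F_+(u))+b+o(1).\tag{9}
$$

*Step 3: passage to the limit.* By (7) and (8), along a further subsequence $F_+$ and $F_-$ converge weakly to a common distribution function $F_*$ with second moment at most one. Integrating (9) between continuity points $u_1<u_2$ of $F_*$ and taking limits gives

$$
F_*(u_2)-F_*(u_1)\le\int_{u_1}^{u_2}\big(xI(F_*(u))+b\big)\,du .
$$

Thus $F_*$ is Lipschitz, and $F_*'\le xI(F_*)+b$ almost everywhere.

Let $\Gamma(y)=\int_{1/2}^y(xI(z)+b)^{-1}dz$. Then $\Gamma\circ F_*$ is 1-Lipschitz. If $U_*$ has distribution function $F_*$, then $F_*(U_*)$ is uniform. The substitution $z=\Phi(y)$ shows that $\Gamma(F_*(U_*))$ has mean zero and variance $V(x,b)$. A 1-Lipschitz map cannot increase variance, so $V(x,b)\le1$.

Equivalently, $(K'/x^2)\,V(1,K'/x^2)\le K'$. Since $x>0$ was arbitrary, $K\le K'$. ∎

### B.5 Proof of Theorem 2: upper bound

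We keep the notation of the previous subsection.

*The algorithm.* Let $M_j=n^{-1}\sum_i(Y_i-\bar Y)^j$, and define

$$
A=\frac{M_2-1}v,\qquad B=-\frac{M_3}{v\varepsilon},\qquad X=\frac A{t^2},\qquad W=\frac Bs .
$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and zero outside $(-2,2)$. Put

$$
H(z,x)=\chi(x)\int_0^z\frac{x\varphi(y)}{x^2\varphi(y)+K}\,dy+(1-\chi(x))\frac zx ,
$$

where the second term is zero for $|x|\le1$. The function $H$ is smooth and odd in $z$. Its derivatives $H_z$, $H_{zz}$, and $H_{zx}$ are bounded on $\mathbb R^2$, so $|H|+|H_x|\le C|z|$.

For a fixed $\gamma>0$ and an independent $\xi\sim\mathcal N(0,1)$, the algorithm reports

$$
T=\bar Y-rH(W,X)+\gamma r\xi .
$$

*Reduction to three estimates.* Write $Y_i=\bar\mu+\Delta a_i+Z_i$ with standard Normal $Z_i$. Then

$$
\frac{T-c}r=U+\gamma\xi,\qquad\text{where now}\qquad U=\frac{\bar Z}r+\eta-H(W,X).
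$$

Reflecting the outcomes about $c$ reverses the gap and the sign of $U$. It therefore suffices to consider $\Delta\ge0$. Moreover,

$$
\mathrm{TV}(P_{c,\Delta},P_{c,-\Delta})=\sup_h|\mathrm Eh(U)|,
$$

where $h$ ranges over the functions $h(u)=\mathrm P(u+\gamma\xi\in L)-\mathrm P(-u+\gamma\xi\in L)$ for Borel sets $L$. These functions are odd and bounded by one. Their first two derivatives are bounded by a constant that depends only on $\gamma$.

We claim that, uniformly in $\Delta\ge0$ and $h$,

$$
\mathrm EU^2\le1+o(1),\qquad\Delta|\mathrm EU|=O(t^2/r),\qquad\Delta|\mathrm Eh(U)|\le(K+o(1))\,\varepsilon t^2/r .\tag{10}
$$

Given (10), inequality (4) and $t=o(r)$ yield $R(f)\le(1+\gamma^2+o(1))r^2$. Remark 2 yields $D(f)\le(K+o(1))\varepsilon t^2/r$. Running the algorithm with $r^2=R_n/(1+2\gamma^2)$ and then letting $\gamma\downarrow0$ proves the upper bound.

*Odd and even parts.* From here on, $O(\cdot)$ applied to a random variable is a bound in every fixed $L^k$ norm, $k<\infty$, uniformly in $\Delta$. "Odd" and "even" refer to the map $Z\mapsto-Z$.

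Let $\tilde Z_i=Z_i-\bar Z$, and let $\langle\cdot\rangle$ denote the average over $i$. Expanding the sample moments gives $A=\Delta^2+A_o+A_e$ and $B=\Delta^3+B_o+B_e$, with odd and even terms

$$
\begin{aligned}
vA_o&=2\Delta\langle aZ\rangle=O(\Delta n^{-1/2}),\\
vA_e&=\langle\tilde Z^2\rangle-1=O(n^{-1/2}),\\
-v\varepsilon B_o&=3\Delta^2\langle a^2\tilde Z\rangle+\langle\tilde Z^3\rangle=O((1+\Delta^2)n^{-1/2}),\\
-v\varepsilon B_e&=3\Delta\langle a\tilde Z^2\rangle=O(\Delta n^{-1/2}).
\end{aligned}
$$

The last bound uses $\sum a_i=0$. Set

$$
W_0=B_o/s,\qquad X_0=x+A_e/t^2,\qquad U_0=\bar Z/r-H(W_0,X_0).
$$

The variable $U_0$ is odd, so $\mathrm EU_0=\mathrm Eh(U_0)=0$. By (6) and $\Delta\asymp\eta r$,

$$
W_0=O(1+\Delta^2),\quad X_0=x+O(r),\quad W-W_0=\eta x+O(\eta r),\quad X-X_0=O(\eta r^2).\tag{11}
$$

To prove (10), it suffices to verify it along every sequence of gaps on which $x$ converges in $[0,\infty]$.

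*Case 1: $x\to x_*<\infty$.* Here $\eta\to0$ and $\Delta\to0$. Since $\langle\tilde Z^3\rangle=\langle Z^3-3Z\rangle+O(1/n)$, the central limit theorem gives

$$
(\bar Z/r,\,W_0,\,X_0)\Rightarrow(0,N,x_*).
$$

Taylor's theorem and (11) give

$$
U-U_0=\eta\big(1-xH_z(W_0,X_0)\big)+O(\eta r+\eta^2).\tag{12}
$$

In particular, $\mathrm EU=O(\eta)$. By (6), this is the second estimate in (10).

All moments of $U$ are bounded, so $\mathrm EU^2\to\mathrm EH(N,x_*)^2$. This limit is zero if $x_*=0$. Otherwise,

$$
\|H(N,x_*)\|_2\le\chi(x_*)\,V(x_*,K/x_*)^{1/2}+\frac{1-\chi(x_*)}{x_*}\le1 .
$$

Indeed, $V(x_*,K/x_*)\le1$ by the definition of $K$, and $\chi(x_*)<1$ only if $x_*>1$. This is the first estimate.

For the third, expand $h$ around $U_0$ and use (12):

$$
\mathrm Eh(U)=\eta\,\mathrm E\big[h'(U_0)(1-xH_z(W_0,X_0))\big]+o(\eta).
$$

As functions of $(\bar Z/r,W_0,X_0)$, the integrands are uniformly bounded and equicontinuous on compact sets. Their expectations therefore converge uniformly in $h$. Since $h'$ is even, (6) gives

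$$
\Delta\,\mathrm Eh(U)=\frac{\varepsilon t^2}{2r}\,(J_h+o(1)),\qquad
J_h=\int h'(H)\,x_*(1-x_*H_z)\,\varphi(z)\,dz,
$$

with $H$ and $H_z$ evaluated at $(z,x_*)$. If $x_*=0$, then $J_h=0$. Otherwise, let

$$
k(z)=\chi(x_*)\frac{x_*\varphi(z)}{x_*^2\varphi(z)+K}.
$$

Direct calculation gives $x_*(1-x_*H_z)\varphi=Kk$ and $H_z=k+(1-\chi(x_*))/x_*>0$. The ratio $\omega=k/H_z$ takes values in $[0,1]$ and is a nonincreasing function of $|z|$. Hence

$$
J_h=K\int\omega(z)\,\frac d{dz}h(H(z,x_*))\,dz
=K\int_0^1\int_{\{\omega>y\}}\frac d{dz}h(H(z,x_*))\,dz\,dy .
$$

Each set $\{\omega>y\}$ is an interval and $|h|\le1$, so $|J_h|\le2K$. This is the third estimate.

*Case 2: $x\to\infty$.* Let $U_e=(U(Z)+U(-Z))/2$ be the even part of $U$. Since $h$ is odd and Lipschitz, both $|\mathrm EU|$ and $|\mathrm Eh(U)|$ are at most a constant times $\mathrm E|U_e|$. It suffices to show that

$$
\mathrm EU^2\to0\qquad\text{and}\qquad\Delta\,\mathrm E|U_e|=o(t^2/r).
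$$

Consider the event $\mathcal E=\{|A_o|+|A_e|\le\Delta^2/2\}$, which is invariant under $Z\mapsto-Z$. We have

$$
\frac{|A_o|+|A_e|}{\Delta^2}=O\Big(\frac{rt}{\sqrt x}+\frac rx\Big)=O(x^{-1/2}).
$$

By Markov's inequality, $\mathrm P(\mathcal E^c)=O(x^{-j})$ for every $j$.

For large $n$, we have $\Delta^2\le x$ and $\eta\le\sqrt x$. The bounds on $H$ and (11) give $U_0=O(x)$ and

$$
|U-U_0|\le\eta+C|W-W_0|+C|W_0|\,|X-X_0|=O(\eta x).
$$

Thus $U=O(x^{3/2})$ and $U_e=O(\eta x)$. By Cauchy–Schwarz and (6),

$$
\mathrm E[U^2\mathbf 1_{\mathcal E^c}]\to0,\qquad
\Delta\,\mathrm E[|U_e|\mathbf 1_{\mathcal E^c}]=O\Big(\frac{t^2}r\,x^2\,\mathrm P(\mathcal E^c)^{1/2}\Big)=o(t^2/r).
$$

On $\mathcal E$, we have $X\ge x/2\ge2$ for large $n$, so $rH(W,X)=(\varepsilon/2)B/A$. Put

$$
N_o=B_o-\Delta A_o=O((1+\Delta^2)n^{-1/2}),\qquad N_e=B_e-\Delta A_e=O(\Delta n^{-1/2}).
$$

Then, on $\mathcal E$,

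$$
rU=\bar Z-\frac\varepsilon2\,\frac{N_o+N_e}{\Delta^2+A_e+A_o},\qquad
rU_e=-\frac\varepsilon2\,\frac{N_e(\Delta^2+A_e)-N_oA_o}{(\Delta^2+A_e)^2-A_o^2}.
$$

The denominators are at least $\Delta^2/2$ and $\Delta^4/4$, respectively. Using $n^{-1/2}\asymp rt^2$, we conclude that

$$
U\mathbf 1_{\mathcal E}=O\Big(t^2+\frac1x\Big),\qquad
\Delta U_e\mathbf 1_{\mathcal E}=O\Big(\frac1{r\sqrt n}+\frac{1+\Delta^{-2}}{rn}\Big)=O(t^2).
$$

The first bound tends to zero, and the second is $o(t^2/r)$. This proves (10). ∎

### B.6 Proof of Corollary 1

Suppose that $R(f_n)=O(n^{-1/3})$ and that $\delta_n=n^{1/6}D(f_n)\to0$ along a subsequence. Choose $L_n\to\infty$ slowly enough that $L_n\delta_n\to0$ and $L_nn^{-1/3}\to0$. Theorem 2 with $R_n=L_nn^{-1/3}$ bounds $L_n\delta_n$ away from zero, a contradiction.

For the second claim, suppose that for each integer $j$ there are infinitely many $n$ with $D_n^*(jn^{-1/3})>n^{-1/6}$. Choose such values $n_j\to\infty$ with $jn_j^{-1/3}\to0$. Theorem 2 gives $D_{n_j}^*(jn_j^{-1/3})=O(n_j^{-1/6}/j)$, again a contradiction. Hence, for some $j$, we have $D_n^*(jn^{-1/3})\le n^{-1/6}$ for all large $n$. ∎

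### B.7 Proof of Theorem 3

The attainment argument in Section B.2 applies to every error distribution with mean zero and variance $\sigma^2$. This proves the claim about algorithm (2).

For the lower bound, we may assume that $\tilde D=\tilde D(f)$ is finite. Set $\Delta=\sigma/2$ and $\sigma_0^2=\sigma^2-v\Delta^2$. Let $F^\pm$ be the distribution of $\sigma_0N\mp\Delta a'$, where $a'$ is an independent copy of $a$. Both distributions have mean zero and variance $\sigma^2$.

Consider the uniform prior on four states $(c,\Delta_\mu,F)$:

$$
\begin{aligned}
&1:\ (-\varepsilon\Delta/2,\ \Delta,\ F^+), &\qquad&2:\ (-\varepsilon\Delta/2,\ -\Delta,\ F^+),\\
&3:\ (\varepsilon\Delta/2,\ -\Delta,\ F^-), &&4:\ (\varepsilon\Delta/2,\ \Delta,\ F^-).
\end{aligned}
$$

This prior is unbiased. Let $P_j$ be the distribution of the message in state $j$. By the proof of Remark 2, both $\mathrm{TV}(P_1,P_2)$ and $\mathrm{TV}(P_3,P_4)$ are at most $\tilde D/\Delta$.

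In states 1 and 3, a randomly chosen outcome is distributed as $\sigma_0N+\Delta(a-a')$ and $\sigma_0N-\Delta(a-a')$, respectively. These distributions coincide. In each of the two states, the shuffled sample can be generated by first using $\mathcal N(0,\sigma_0^2)$ errors and then adding independent two-point noise to every record. Adding this noise cannot increase total variation. Since $\Delta^2/\sigma_0^2\le4/15$, Lemma 1 places both shuffled samples within $2/15$ of the same product measure. Thus $\mathrm{TV}(P_1,P_3)\le4/15$.

The two conditional distributions of the message given $c$ therefore have total variation distance $\delta\le4/15+\tilde D/\Delta$. Since $|\bar d|\le|\varepsilon|\Delta/2$ and $\mathrm E|\bar d|=\delta|\varepsilon|\Delta/2$,

$$
\mathrm E(\bar d-c)^2=\mathrm Ec^2-\mathrm E\bar d^{\,2}\ge\frac{\varepsilon^2\Delta^2}4\Big(\frac{11}{15}-\frac{\tilde D}\Delta\Big).
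$$

Now square (3). The variable $\Delta_{\hat d}-\Delta_\mu$ is orthogonal to functions of the message, and $\mathrm E[c\Delta_\mu]=0$. The excess risk under this prior therefore equals

$$
\mathrm E(\bar d-c)^2-\tfrac14\mathrm E\Delta_{\hat d}^2-(2p-1)\,\mathrm E[c\,\Delta_{\hat d}].
$$

We have $\mathrm E\Delta_{\hat d}^2\le\Delta\tilde D$ and $|\mathrm E[c\,\Delta_{\hat d}]|\le|\varepsilon|\Delta\tilde D/2$. It follows that

$$
\tilde R(f)\ge\frac{11}{60}\varepsilon^2\Delta^2-\frac{(1+|\varepsilon|)^2}4\Delta\tilde D\ge\frac{\varepsilon^2\Delta^2}6-\Delta\tilde D .
$$

Substituting $\Delta=\sigma/2$ completes the proof. ∎
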